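# The Cost of Freshness: Optimal Convergence Rates of Federated Learning under Age-Based Scheduling over Unreliable Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how fast any algorithm can train a smooth non-convex model when $K$ clients share $N$ channels, each link works with probability $p$, and clients are scheduled by age. The answer is governed by the jitter that link failures add to the service times. For a fixed $p\in(0,1)$ and age-threshold scheduling, the optimal number of rounds per unit of progress passes, up to logarithms, through four regimes: $K/N$, $K^{3/2}/N^2$, $K^{4/5}/N$ and $1$. The transitions occur at $N=K^{1/2}$, $K^{7/10}$ and $K^{4/5}$. Random scheduling needs only $1+\sqrt K/N$ rounds. The lower bound covers all randomized first-order algorithms, with any amount of local training, and also holds for the oldest-first rule. The matching algorithm uses link failures as its source of fresh samples. Thus freshness can cost a factor of about $\sqrt K$, and under age-based scheduling more reliable links can make learning slower.**

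***Index Terms*—Federated learning, age-based scheduling, unreliable channels, minimax convergence rate, variance reduction.**

## I. Introduction

A wireless federated learning (FL) server hears from only a few clients in each round. A natural rule is to prefer those it has not heard from for the longest time. This rule reduces staleness, but it also makes the service order predictable. This paper determines what that predictability costs, and how much of the cost is removed by random link failures.

### A. Related Works

Age-based scheduling (ABS) was proposed for FL in [2]. Feng *et al.* [1] compared it with random scheduling (RS) over Bernoulli links, for algorithms that reuse stored gradients. Their upper bounds favor ABS when the links are reliable. Age or staleness also drives the analyses in [3]–[5]. These works study particular algorithms, so they do not tell which policy permits faster learning.

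For a non-convex sum of $K$ functions, independent sampling and recursive gradient estimators improve on gradient descent by a factor $\sqrt K$ [6]–[8]. Peng, Tang and Jia [9] proved this factor optimal when each function is smooth. For convex sums, Woodworth and Srebro [10] showed that deterministic algorithms lose the corresponding gain. Their adversary knows the access order, whereas the ABS order is random and keeps changing.

For shuffled orders, the non-convex guarantees in [11] are those of gradient descent. The lower bounds collected in the recent survey [12] are all algorithm-specific. For convex problems, samples can be reused across iterations [13], so a slowly changing order is not obviously harmful. We know of no published algorithm-independent analysis of ABS over unreliable links.

### B. Research Objectives and Contributions

Following [1], we want to know how reliability, bandwidth and scheduling jointly determine the speed of training. We optimize over all algorithms, so that the answer is a property of the network and the policy.

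- We prove a lower bound for ABS that is explicit in $K$, $N$ and $p$. It covers the oldest-first rule of [1] and its threshold form.
- We give an algorithm that attains this bound, up to logarithms, for the threshold form. For the oldest-first rule the bound is attained when $N\le p\sqrt K$. We do not prove a matching upper bound for that rule at larger $N$.
- We conclude that, for fixed $p$, ABS needs about $K^{4/5}$ channels to be as fast as full participation, while RS needs about $K^{1/2}$.

Section II sets up the model, Section III states the results, and Section IV compares the policies. Section V concludes, and the Appendix contains the proofs.

## II. System Model

The server seeks a stationary point of $f=\frac1K\sum_{k=1}^K f_k$ on $\mathbb R^d$. Each $\nabla f_k$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$. In each round, every link is on with probability $p$, independently of everything else. The policy serves a set $S_t$ of clients whose links are on.

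In round $t$, each client in $S_t$ receives everything the server knows. It makes at most $Q$ adaptive queries for values and exact gradients of its own $f_k$, and returns the answers. The number $Q$ is arbitrary but does not depend on $d$. Memory, message length and randomization are unrestricted. This covers local steps, stored gradients and momentum.

The *optimal error* $\mathcal E_T$ of a policy is the infimum of those $\varepsilon^2$ for which some $T$-round algorithm outputs $\hat w$ with
$$\mathbb P\big(\|\nabla f(\hat w)\|^2\le\varepsilon^2\big)\ge 3/4$$
on every instance, in every dimension.

### A. Random Scheduling (RS)

The server chooses $N$ of the connected clients uniformly at random, or all of them if there are fewer than $N$. We set $G=K/N$.

### B. Age-Based Scheduling (ABS)

A client's age is the number of rounds it has missed since its last service. We consider two forms of ABS, each with a *period* $G$ and a *jitter* $\sigma$.

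*Queue form* [1]. The server takes the $N$ oldest connected clients, or all connected clients if there are fewer. To break ties, the initial order is uniformly random, and clients served together rejoin the back of the queue in uniformly random order. We set $G=K/N$ and $\sigma=1/p$.

*Threshold form.* A client is served whenever it is connected and its age is at least a fixed integer $A_0$. Decentralized age rules of this kind appear in [4]. The clients then follow independent renewal processes, which we start in equilibrium. The time between services has mean $G=A_0+1/p$ and standard deviation $\sigma=\sqrt{1-p}/p$. Here $N=K/G$ is the mean number of channels in use.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $K$ exceeds an absolute constant. We assume
$$N\ge1,\qquad pK\ge 4N+400\log K,\qquad T\ge K^3. \tag{1}$$

**Remark 1:** *The second condition gives the scheduler a real choice. If $pK$ is well below $N$, nearly every connected client is served and the policies essentially coincide, as observed in [1]. The third condition means that we study the long-run rate.*

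## III. Analysis

### A. Preliminaries

*1) Regularity of ABS:* A client's phase, meaning its service time modulo $G$, drifts only diffusively.

**Lemma 1:** *Consider either form of ABS with $G\ge8$. Let $D\in\{1,\dots,K\}$ and $r=C(1+\sigma\sqrt D)\log^2K$. With probability at least $1-K^{-4}$, a given time interval of length $4DG$ is* regular*, in the following sense.*

*(R1) If a client is served at a time $t$ in the interval, its next service times $t_1,t_2,\dots$ satisfy $t_1-t\ge G/4$ and $|t_j-t-jG|\le r$ for all $j\le4D$.*

*(R2) Any run of at most $G/250$ consecutive rounds in the interval serves at most $K/100$ clients.*

*Proof:* See Appendix A. □

*2) Roll Calls:* We reduce lower bounds to a combinatorial game. A *roll call* consists of $J$ calls with integer parameters $4\le b_j\le a_j\le K$. Given the earlier answers $s=(I_1,\dots,I_{j-1})$, a fixed rule addresses call $j$ to a set $A(s)$ of at least $a_j$ clients. An *answer* is any set $I_j\subseteq A(s)$ with $b_j/2\le|I_j|\le b_j$.

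A schedule *completes* the roll call if there exist answers and integers $0=\tau_0<\tau_1<\dots<\tau_J\le T$ such that every member of $I_j$ is served during $[\tau_{j-1},\tau_j]$. The *price* of the roll call is
$$\mathcal P=\sum_{j=1}^J\frac K{a_j}\sqrt{b_j}.$$

**Lemma 2:** *Suppose the schedule is independent of the loss functions, and completes some roll call of price $\mathcal P$ with probability at most $1/2$. Then*
$$\mathcal E_T\ge \frac{cL\Delta}{\mathcal P\log K}.$$

*Proof:* See Appendix B. □

The hard instance does not know the realized schedule. It forces the iterate to record which clients contributed to it, and it uses that record to decide who can contribute next. Its dimension is finite but exponentially large.

### B. Convergence Analysis

*1) FL under RS Policy:* The benchmark is essentially known [7]–[9]. We record it in the present model.

**Proposition 1:** *Under RS,*
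$$\frac c{\log K}\le\frac{T\,\mathcal E_T}{L\Delta\,(1+\sqrt K/N)}\le C\log K .$$

*Proof:* See Appendix D. □

*2) FL under ABS Policy:* Gradient descent takes about one step per period, which gives an error of about $L\Delta G/T$. The largest possible gain over it is
$$V=\min\Big\{G,\ \ K^{1/3},\ \ 1+(K\sigma^2)^{1/5},\ \ 1+\frac{\sigma\sqrt K}{G}\Big\}. \tag{2}$$

**Theorem 1:** *Under either form of ABS,*
$$\mathcal E_T\ge\frac c{\log^3K}\cdot\frac{L\Delta\,G}{V\,T}.$$

*Proof:* See Appendix C. □

Each term of (2) comes from a separate obstacle.

a) A round allows only one step.

b) A client that has just been sampled does not return soon.

c) Taking $V$ steps in a period uses about $V^2$ samples, spread over at least $V$ rounds. The sampled clients keep their approximate order for $V^2/\sigma^2$ periods. So about $V^4/\sigma^2$ clients are predictable, and only a fraction $1/V$ of predictable clients can be tolerated.

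d) The whole order is renewed only every $(G/\sigma)^2$ periods. This supplies $K\sigma^2/G^2$ fresh samples per period.

### C. Learning from Link Failures

We now describe an algorithm for the threshold form that attains (2). It uses the recursive estimator of [6], [7] with inverse-probability weights [16]. It discards most gradient differences, so that the iterate reveals little about the phases. The weights condition only on what the iterate can reveal.

For a small constant $c_0$, let
$$v=c_0\min\{G,\ K^{1/3},\ (K\sigma^2)^{1/5},\ \sigma\sqrt K/G\}.$$
If $v<1$, then $V\le C$ and gradient descent suffices. Otherwise set
$$W=\lceil v+v^2/N\rceil,\qquad \beta=\frac{v^2}{WN}\le 1,\qquad M=\lceil C\log K\rceil .$$
The $e$-th *window* consists of the $W\le G$ rounds after round $\lfloor eMG\rfloor$. The rounds between two windows form a *collection phase*.

A client can receive two kinds of *marks*. In every window round, each served client is *picked* with probability $\beta$, independently. A client that is not served during a collection phase receives a *miss*. Define
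$$q_k(t)=\mathbb P\big(k\in S_t\mid\text{the marks of client }k\text{ before round }t\big).$$
Client $k$ is *good* at $t$ if $q_k(t)\ge c_1/G$. The constants $c_1$ and $C_2$ are fixed in Appendix D.

> **Algorithm 1** Federated Learning with Thinned Sampling
>
> **Parameter:** step size $\eta=cv/(WL)$. **Initialize:** $w=0$.
>
> Generate marks at all times. For each collection phase and following window contained in $[T/2,T]$:
>
> 1. During the phase, collect all $\nabla f_k(w)$ and set $g=\nabla f(w)$. If a miss occurs, skip the window.
> 2. In each round $t$ of the window, abandon the window if more than $C_2K/v$ clients are not good. Otherwise set $w'=w-\eta g$ and update
> $$g\leftarrow g+\sum_{k\text{ picked and good}}\frac{\nabla f_k(w')-\nabla f_k(w)}{K\beta\,q_k(t)},\qquad w\leftarrow w'.$$
>
> **Output:** the value of $w$ at the start of a uniformly chosen round of these windows.

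**Theorem 2:** *Under the threshold form of ABS,*
$$\mathcal E_T\le C\log K\cdot\frac{L\Delta\,G}{V\,T}.$$
*The same bound holds under the queue form if $N\le p\sqrt K$.*

*Proof:* See Appendix D. □

## IV. Comparison of the Policies

For a fixed $p\in(0,1)$, the results give the following values of $T\mathcal E_T/(L\Delta)$, up to logarithms and factors depending on $p$. The last column is two-sided for the threshold form and is a lower bound for the queue form.

| Bandwidth | RS | ABS |
|---|---|---|
| $N\le K^{1/2}$ | $\sqrt K/N$ | $K/N$ |
| $K^{1/2}\le N\le K^{7/10}$ | $1$ | $K^{3/2}/N^2$ |
| $K^{7/10}\le N\le K^{4/5}$ | $1$ | $K^{4/5}/N$ |
| $K^{4/5}\le N\le pK/5$ | $1$ | $1$ |

With few channels, ABS is slower than RS by a factor of about $\sqrt K$, whatever algorithm it runs. This does not contradict the upper bounds of [1], which concern two particular algorithms. It shows that their ranking of the policies reverses once the algorithm is optimized.

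In the second regime the gain from bandwidth is quadratic, because more channels both shorten the period and renew the order faster. Finally, $\sigma$ decreases with $p$. Hence, at fixed $N$ and within (1), better links make the optimal rate under threshold ABS worse in the two middle regimes.

## V. Conclusion

We determined, up to logarithms, the optimal non-convex convergence rate under age-threshold scheduling over unreliable links, and proved the same lower bound for the oldest-first rule. The rate depends on how quickly link failures erase the service order, a quantity that mean staleness does not measure. It remains open whether the oldest-first rule attains (2) for $N>p\sqrt K$, and whether the lower bound persists in polynomial dimension.

## Appendix

### A. Proof of Lemma 1

*Threshold form.* The gaps between services are independent shifted geometric variables, each at least $G-1/p\ge3G/4$. By Bernstein's inequality, a sum of $j\le4D$ gaps is within $C(\sigma\sqrt{D\log K}+p^{-1}\log K)$ of $jG$, except with probability $K^{-20}$. Since $1/p\le1+\sigma$, a union bound gives (R1). In the run considered in (R2), the clients appear independently, each with probability at most $1/250$. Chernoff's bound gives (R2).

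*Queue form.* From the start of the interval, modify the policy so that unused channels go to the oldest disconnected clients. By (1), this changes nothing during $K^3$ rounds, except with probability $K^{-20}$.

In the modified system, the queue position of a given client is a Markov chain. After each service it is uniform on the last $N$ places. The gaps are therefore i.i.d. copies of a variable $X$ whose law is the same for all clients. Exactly $N$ clients are served per round, so the renewal theorem gives $\mathbb EX=G$.

Let $n_*=\lceil(2N+200\log K)/p\rceil\le K/2+1$. A client with at least $n_*$ others ahead advances exactly $N$ places, except with probability $K^{-25}$. So, except with probability $K^{-24}$, it enters the first $n_*$ places after between $G-1-n_*/N\ge G/4$ and $G$ rounds.

If more than $N/(2p)$ clients are ahead, the Paley–Zygmund inequality shows that at least $N/4$ of them are served with probability at least $1/12$. Otherwise, Markov's inequality shows that the client itself is served with probability at least $p/2$. Since $n_*/N\le Cp^{-1}\log K$, it follows that
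$$\mathbb P\big(|X-G|>Cp^{-1}\log K\big)\le K^{-23},\qquad \mathbb EX^2\le CK^2 .$$
Truncating $X-G$ at this level changes its mean by at most $K^{-10}$. Hoeffding's inequality and a union bound now give (R1). Property (R2) follows from $|S_t|\le N$. □

### B. Proof of Lemma 2

We use a chain hidden by random isometries, as in [10], [14]. The idea of spreading one link over many components to preserve individual smoothness appears, in a different form, in [9]. Our chain also branches according to who answers.

*1) The Relay.* The directions supplied by different clients must share a common component, since otherwise their average is small. The relay removes this component without exposing clients who have not contributed.

Fix a group of $n\le K$ clients. Put $R=\lceil\log_2n\rceil$, $\Pi=\mathbf 1\mathbf 1^{\top}/n$, $\gamma=1/(10K)$, and
$$B_h=I+(2^{(R-h)/2}-1)\Pi,\qquad -1\le h\le R .$$
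The columns of $B_0$ have norm at most $\sqrt3$, and their average has norm in $[1,\sqrt2]$. Also $B_R=I$. The cone $\mathcal C_h=B_h\mathbb R_+^n$ consists of nonnegative vectors. Let $\pi_h(x)$ be the norm of the projection of $x$ onto it. For $0\le h<R$ define
$$F_h(x,x')=\max_{0\le\mu'\le\mu}\Big\{\langle x,B_h(\mu+\tfrac12\mu')\rangle+\tfrac1{40}\langle x',B_{h+1}\mu'\rangle-\gamma\langle\mathbf1,\mu\rangle-\tfrac12\|B_{h-1}\mu\|^2-\tfrac12\|B_{h-1}\mu'\|^2\Big\}.$$

**Claim 1:**

*(i) $\nabla F_h=(B_h(\mu+\mu'/2),\,B_{h+1}\mu'/40)$ at the maximizer. This gradient is $C$-Lipschitz, and $F_h$ and $\nabla F_h$ vanish at $0$.*

*(ii) If $\pi_h(x)\ge1$ and $\|x'\|\le4$, then $\|\nabla_{x'}F_h\|\ge1/600$.*

*(iii) If $(B_h^{-1}x)_k$ and $(B_{h+1}^{-1}x')_k$ are both less than $\gamma/(8K)$, then $\mu_k=\mu'_k=0$.*

*Proof:* Let $(z,z')=(B_{h-1}\mu,B_{h-1}\mu')$ and $\tilde x=B_{h-1}^{-1}B_hx$. The maximizer $(z,z')$ is the projection of
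$$\big(\tilde x-\gamma B_{h-1}^{-1}\mathbf 1,\ \ \tfrac12\tilde x+\tfrac1{40}B_{h-1}^{-1}B_{h+1}x'\big)$$
onto the cone $\{z'\in\mathcal C_{h-1},\ z-z'\in\mathcal C_{h-1}\}$. This gives (i).

Let $z_0$ be the projection of $\tilde x$ onto $\mathcal C_{h-1}$. Since $\|B_{h-1}\mu\|\le\sqrt2\|B_h\mu\|$, we have $\|z_0\|\ge\pi_h(x)/\sqrt2$. The point $(\tilde x,\tilde x/2)$ projects to $(z_0,z_0/2)$, because this is already its projection onto the larger cone $\mathcal C_{h-1}^2$. Projections are nonexpansive, so $\|z'\|\ge 1/(2\sqrt2)-0.1-0.1\ge0.15$. Now $\|B_{h+1}\mu'\|\ge\|z'\|/2$ gives (ii).

For (iii), a bar denotes the mean of the coordinates. Put
$$\delta=2^{h-R}\in[\tfrac1{2K},\tfrac12],\qquad u=B_hx,\qquad y=\tfrac32u+\tfrac1{40}B_{h+1}x',$$
$$\theta=(2/\delta-1)\bar\mu,\qquad \Theta=(2/\delta-1)(\bar\mu+\bar\mu')\ge\theta .$$
The optimality conditions are
$$u_k\le\gamma+\mu_k+\theta,\qquad y_k\le\gamma+\mu_k+\mu_k'+\Theta,$$
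and one of them is an equality if $\mu_k>0$. Averaging over $k$ gives
$$\bar u\le\gamma+\frac{\theta}{1-\delta/2},\qquad \bar y\le\gamma+\frac{\Theta}{1-\delta/2}.$$
If the first condition is an equality, then $(B_h^{-1}x)_k=u_k-(1-\delta)\bar u\ge\delta\gamma$. If the second is, then
$$\tfrac32(B_h^{-1}x)_k+\tfrac1{40}(B_{h+1}^{-1}x')_k=y_k-\tfrac{3\delta}2\bar u-(1-2\delta)\bar y\ge\delta\gamma/2 .$$
Both conclusions contradict the hypothesis. □

*2) The Collector.* Fix $b\ge4$ disjoint groups of size $n$. Let $\mathcal I$ be the family of sets with at most one client from each group and at least $b/2$ clients in total.

For $\mu_i\in\mathbb R^n$, let $\phi(\mu_i)=(0.1,\mu_i)/\sqrt{0.01+\|\mu_i\|^2}$, where the first coordinate stands for "nobody". Let $\Phi(\mu)$ be the restriction of $\bigotimes_{i=1}^b\phi(\mu_i)$ to the coordinates in $\mathcal I$.

The first two derivatives of $\Phi$ are bounded by an absolute constant. Indeed, each $\phi$ is a unit vector and so is orthogonal to its derivative. Hence the terms of the first derivative are mutually orthogonal, and so are the mixed terms of the second. In a direction $(e_i)$, the remaining terms of the second derivative have total norm at most $C\sum_i\|e_i\|^2$.

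For a small constant $\lambda\le10^{-3}$, $x=(x_1,\dots,x_b)$ and $\|x'\|<5$, define
$$F_*(x,x')=\max_{\mu\ge0}\big\{\langle x-\gamma\mathbf1,\mu\rangle-\tfrac12\|\mu\|^2+\lambda\langle x',\Phi(\mu)\rangle\big\}-\tfrac12\|(x-\gamma\mathbf 1)_+\|^2 .$$

**Claim 2:**

*(i) $\nabla F_*=(\mu-(x-\gamma\mathbf1)_+,\ \lambda\Phi(\mu))$ at the maximizer. This gradient is $C$-Lipschitz, and $|F_*|+\|\nabla F_*\|\le C\lambda$.*

*(ii) If $\|(x_i)_+\|\ge1$ for at least $0.9b$ groups, then $\|\Phi(\mu)\|^2\ge3/4$.*

*(iii) If client $k$'s coordinate $x_k$ and the norm $\|(x'_I)_{I\ni k}\|$ are both less than $\gamma/2$, then $\mu_k=0$.*

*Proof:* For small $\lambda$ the objective is $\frac12$-strongly concave. It is a $C\lambda$-Lipschitz perturbation of a quadratic maximized at $(x-\gamma\mathbf1)_+$. This gives (i).

In (ii), the groups concerned have $\|\mu_i\|\ge0.8$. Read the squared coordinates of the tensor product as probabilities. The expected number of "nobody" entries is at most $0.1b+b/65\le b/8$, and Markov's inequality applies.

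For (iii), if $\mu_k>0$, stationarity gives
$$\mu_k\le x_k-\gamma+\lambda\big(10\|(x'_I)_{I\ni k}\|+500\mu_k\big),$$
which is impossible. □

*3) The Instance.* Let $\psi(w)=\chi(\|w\|)w$, where $\chi$ is smooth, takes values in $[0,1]$, equals $1$ on $[0,3]$, and vanishes on $[4,\infty)$. Let $\omega$ be smooth, with $\omega(t)=C_1t^2$ on $[0,2]$, constant on $[3,\infty)$, and $0\le\omega'(t)\le2C_1t$. Put $P(w)=C_1\|w\|^2-\omega(\|w\|)\ge0$. The absolute constants $C_1,\lambda,\Lambda,\Lambda'$ will be fixed in this order. Let
$$\rho_j=(K/a_j)\sqrt{b_j}\,\log K .$$

The empty sequence is the only *state* of level $0$. For a state $s$ of level $j-1$, choose $b_j$ disjoint groups of $n=\lfloor a_j/b_j\rfloor$ clients in $A(s)$. Its children are the states $sI$ with $I\in\mathcal I$.

The variable consists of many blocks in $\mathbb R^{d_0}$. Each block has its own independent, uniformly random isometry into $\mathbb R^{d_0}$. We write $U$ for these isometries and for their direct sums.

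*Ramps.* Each level $j\ge1$ has layers of radii $\varrho=1,2,4,\dots$, ending at the first radius that is at least $\Lambda'\rho_{j+1}$. Level $J$ has only the layer of radius $1$. A layer $w$ has one block for each state of its level, with an isometry from $\mathbb R$. Its hidden coordinates are $x=U^\top\psi(w/\varrho)$.

Every $f_k$ contains the term $\varrho P(w/\varrho)$ for each layer. For consecutive layers $x,x'$ of radii $\varrho,2\varrho$, it contains
$$-\tfrac\varrho2\|(x+x'/8-\gamma'\mathbf1)_+\|^2,$$
where $\gamma'$ is $0.1$ divided by the square root of the total number of states. The top layer of a level defines the amplitudes $\alpha_s=(x_s-\gamma')_+$. We set $\alpha_\emptyset=1$.

*Modules.* Let $s$ have level $j-1$, and write $b=b_j$ and $\rho=\rho_j$. The state $s$ has blocks $y=(y_{i,h})$, with $1\le i\le b$ and $0\le h\le R$, each with an isometry from $\mathbb R^n$. Let $y'$ denote the blocks of its children in the first layer of level $j$. With $x_{i,h}=U^\top\psi(y_{i,h})$, define
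$$\Gamma^k(y,y')=\frac1{\sqrt b}\Big[E^k(y)+\sum_{i,\,h<R}F_h(x_{i,h},x_{i,h+1})+\sum_{i,h}\omega(\|y_{i,h}\|)\Big]+F_*\big((x_{i,R})_i,\ U^\top\psi(y'/\Lambda)\big).$$
Here $E^k=0$ if $k$ belongs to no group. If $k$ belongs to group $i$, then, with $y_0=(y_{1,0},\dots,y_{b,0})$,
$$E^k(y)=\frac Kn\big\langle U^\top[\rho\,\psi(y_0/\rho)]_i,\ B_0e_k\big\rangle .$$
This is the only term that depends on $k$. The module contributes
$$\frac{C_1}{\sqrt b}\|y\|^2-\alpha_s^2\,\Gamma^k(y/\alpha_s,\ y'/\alpha_s) \tag{3}$$
to $f_k$, where the second term is zero if $\alpha_s=0$. Write $\bar\Gamma$ for the average of $\Gamma^k$ over all clients.

*4) Smoothness and Range.* Write $z=(y,y')$. We have $K/(n\sqrt b)\le2\rho$, and each cutoff is constant outside its ball. Therefore, almost everywhere,
$$\|\nabla^2\Gamma^k\|\le C,\qquad \|\nabla\Gamma^k\|+\|\nabla^2\Gamma^kz\|\le C\rho,$$
$$|\Gamma^k|+|\langle\nabla\Gamma^k,z\rangle|+|z^\top\nabla^2\Gamma^kz|\le C\rho^2 .$$
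In the variables $(z,\rho\alpha)$, the Hessian of $\alpha^2\Gamma^k(z/\alpha)$ has the blocks
$$\nabla^2\Gamma^k,\qquad \frac{\nabla\Gamma^k-\nabla^2\Gamma^k\hat z}{\rho},\qquad \frac{2\Gamma^k-2\langle\nabla\Gamma^k,\hat z\rangle+\hat z^\top\nabla^2\Gamma^k\hat z}{\rho^2},$$
evaluated at $\hat z=z/\alpha$. All three are bounded. The gradient is $O(\rho\alpha)$, so the extension by zero to $\alpha\le0$ has a $C$-Lipschitz gradient.

The modules of one level have disjoint arguments $(z,\alpha_s)$, and $\sum_s\alpha_s^2\le16$. The map from the top layer to $\rho x$ has first derivative $O(1)$ and second derivative $O(1/\rho)$. Each layer interacts with a bounded number of other layers and levels of modules. Hence every $f_k$ is $C$-smooth.

After averaging over $k$, the term $E^k/\sqrt b$ has gradient $O(1)$. Thus
$$|\bar\Gamma|+|\langle\nabla\bar\Gamma,z\rangle|\le C\rho. \tag{4}$$
It follows that $f(0)-\inf f\le C\sum_j\rho_j=C\mathcal P\log K$. It also follows from (4) that, through their amplitudes, the modules of a level contribute at most $C/\Lambda'$ to the gradient of $f$ in the top layer feeding them. This last constant $C$ does not depend on $\Lambda'$.

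*5) Large Gradient.* We show that $\|\nabla f\|\ge c$ whenever the layer of level $J$ has $\|x_+\|<1$.

We use the following test. Suppose a gradient in $w$ equals $\nabla P(w)$ plus a term bounded independently of $C_1$. Suppose that, for $\|w\|\le3$, this term is $-U\xi$ with $\xi$ in a closed convex cone. For large $C_1$:

- If $\|w\|>3$, the gradient has norm at least $1$.
- If $\|w\|\le3$ and the projection of $U^\top w$ onto the cone has norm less than $1$, the gradient has norm at least $\|\xi\|/2$.

For the second statement, note that $\nabla P=0$ when $\|w\|\le2$. When $\|w\|>2$, $\nabla P$ is a nonnegative multiple of $w$, and $w$ makes an angle of at least $60^\circ$ with $U\xi$.

First consider one module at unit amplitude, that is, the function $C_1\|y\|^2/\sqrt b-\bar\Gamma$. If $\|y_0\|>3\rho$, the penalty alone makes its $y$-gradient at least $1$.

Otherwise, take a group with $\pi_R(x_{i,R})<1$, and its first $h$ with $\pi_h(x_{i,h})<1$. Leaving out $F_*$ and the factor $1/\sqrt b$, the test applies to this block with $\xi\in\mathcal C_h$. The vector $\xi$ is a sum of nonnegative vectors, one of which has norm at least $1/600$. For $h>0$ this is Claim 1(ii), and for $h=0$ it is the average column of $B_0$. So the block has gradient at least $c/\sqrt b$.

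If more than $0.1b$ groups are of this kind, the $y$-gradient has norm at least $c$. We fix $\lambda$ so small that $F_*$ cannot cancel half of it. By Claim 2(ii), every module therefore has either a $y$-gradient of norm at least $c$, or $\|\Phi\|^2\ge3/4$.

Now let $j$ be the first level whose top layer has $\|x_+\|<1$. The amplitudes of level $j-1$ satisfy $\sum_s\alpha_s^2\ge0.81$. In (3), the $y$-gradient of module $s$ is $\alpha_s$ times a unit-amplitude gradient. So we are done unless the modules with $\|\Phi\|^2\ge3/4$ have $\sum\alpha_s^2\ge0.4$.

By the test, we may assume that the first layer of level $j$ has norm at most $3$. Then the modules with $\|y'\|>3\Lambda\alpha_s$ have $\sum\alpha_s^2\le\Lambda^{-2}$, and they contribute at most $C\lambda/\Lambda^2$ to the gradient in that layer. The others contribute $-U\xi$, with $\xi\ge0$ and $\|\xi\|\ge\lambda/(3\Lambda)$ for large $\Lambda$. Likewise, a layer with $\|x_+\|\ge1$ contributes a nonnegative $\xi$ of norm at least $1/40$ to the next layer.

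Apply the test, with the nonnegative orthant, to the first layer of level $j$ that has $\|x_+\|<1$. Its gradient has norm at least
$$\frac{\lambda}{6\Lambda}-\frac{C\lambda}{\Lambda^2}-\frac C{\Lambda'} .$$
This is a positive constant once $\Lambda$, and then $\Lambda'$, is large.

*6) What an Algorithm Can Learn.* Fix the schedule and the algorithm's random seed. Put $\tau(\emptyset)=0$. Let $\tau(sI)$ be the least $t>\tau(s)$ such that all members of $I$ are served during $[\tau(s),t]$.

For $k\in S_t$, define what is *known at $(t,k)$* as follows.

- A ramp coordinate $s$ is known if $\tau(s)\le t$.
- If $\tau(s)<t$, the known clients of module $s$ are those served during $[\tau(s),t]$. If $\tau(s)=t$, only $k$ is known. If $\tau(s)>t$, none is known.
- The known subspace of block $(i,h)$ is spanned by the vectors $B_he_{k'}$, for the known clients $k'$ of group $i$.

These subspaces contain those of all earlier rounds. Let $f_{k,t}$ be obtained from $f_k$ by composing each $U^\top$ with the projection onto its known subspace.

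Call a point *typical* if, in each of its blocks $w$, the component of $U^\top w$ orthogonal to the known subspace has norm at most $\zeta\|w\|$. For small enough $\zeta>0$, $f_k$ and $f_{k,t}$ have the same value and gradient at every typical point. To see this, note that the unknown components of the hidden coordinates $x$, $x_{i,h}$ and of the second argument of $F_*$ are at most $4\zeta$. We check each term.

- The threshold $\gamma'$ switches off all unknown ramp coordinates and their modules.
- In a module with $\tau(s)\le t$, the vector $B_0e_k$ appearing in $E^k$ is known.
- By Claims 1(iii) and 2(iii), the gradients of $F_h$ and $F_*$ lie in the known subspace throughout a tube around it. So these functions do not depend on the unknown components there.

For $F_*$, the last item uses that $sI$ is known exactly when all members of $I$ are known. When $\tau(s)=t$, this holds because $|I|\ge2$.

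Run the algorithm with the oracles $f_{k,t}$. The queries of client $k$ in round $t$ depend only on the restrictions of the isometries to the subspaces known at $(t,k)$. Given these restrictions, the remaining parts of the isometries are uniformly random. The unknown component in a block $w$ therefore has mean square at most $K\|w\|^2/(d_0-K)$. The same holds for the output, relative to everything known by round $T$.

For large $d_0$, Markov's inequality and a union bound make all these points typical with probability at least $0.9$. On this event the run coincides with the true run. If the roll call is not completed, no coordinate of level $J$ is known. Step 5 then gives $\|\nabla f(\hat w)\|\ge c$.

This happens with probability at least $0.4$, and hence with at least that probability for some fixed choice of the isometries. Finally, replace $f_k(w)$ by $(L\kappa^2/C)f_k(w/\kappa)$, with $\kappa^2=c\Delta/(L\mathcal P\log K)$. □

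### C. Proof of Theorem 1

For each term $V'$ in the minimum (2), we construct a roll call of price at most $C(T/G)V'\log^2K$ that is completed with probability at most $1/2$. Lemma 2 then gives the theorem. A *free call* has $(a,b)=(K,4)$.

*1) The Term $G$.* No schedule completes $T+1$ free calls. This settles the first term, and the whole theorem if $G\le C\log^2K$. From now on $G$ is larger than this.

*2) Repeating a Stage.* Cut time into blocks of length $DG$, where $D\le K$. Call a block regular if the interval of length $4DG$ starting with it is regular.

Suppose a sequence of calls, called a *stage*, lasts at least $DG/4$ rounds whenever it starts in a regular block. Then at most $5$ stages start in a regular block, and at most $2K^2$ start in any other block. By Lemma 1 and Markov's inequality, $\lceil CT/(DG)\rceil$ repetitions are completed with probability at most $1/2$. Since $T\ge DG$, it suffices to find a stage of price at most $CDV'\log^2K$.

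*3) The Term $K^{1/3}$.* Take $D=1$ and $b=2\lceil K^{2/3}\rceil$. Call all clients with parameter $b$, make one free call, and then call the members of the first answer with parameters $(b/2,4)$. Some client must be served twice, so (R1) makes the stage last at least $G/4$ rounds. Its price is $O(K^{1/3})$.

*4) Enrolment and Recall.* The two remaining terms use the same stage. Let $m=24000D$, let $b\ge4$ be even with $mb\le K/2$, and let $\ell\ge0$ be an integer.

*Enrolment.* For $i=1,\dots,m$, call the clients not yet enrolled in this stage, with parameters $(\lfloor K/2\rfloor,b)$. Enrol the $b/2$ smallest members of the answer as the set $E_i$, and then make $\ell$ free calls.

*Recall.* Make $16m$ calls with parameters $(mb/6,4)$, each addressed to the union of $m/3$ of the sets $E_i$. After each answer, record the index of the set containing its smallest member.

The price of the stage is at most
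$$CD\Big(\sqrt b+\ell+\frac K{Db}\Big). \tag{5}$$

The sets to recall are chosen by a weighted-majority rule [15]. A *template* is a $6$-periodic sequence $Z_0,Z_1,\dots$ of subsets of $\{1,\dots,m\}$, each of size at most $m/3$. There are at most $2^{6m}$ templates. For a record $\iota$, define
$$u_Z(\emptyset)=0,\qquad u_Z(\iota i)=\min\{u\ge u_Z(\iota):i\in Z_u\},\qquad \Omega(\iota)=\sum_Z4^{-u_Z(\iota)},$$
where the minimum of an empty set is $\infty$.

The average of $\Omega(\iota i)$ over $i$ is at most $(\frac13+\frac23\cdot\frac14)\Omega(\iota)=\Omega(\iota)/2$. So at least $m/3$ indices satisfy $\Omega(\iota i)\le\frac34\Omega(\iota)$, and we call $m/3$ of these. The final record has $\Omega\le2^{6m}(3/4)^{16m}$, and hence
$$u_Z(\iota)\ge m/4\quad\text{for every template }Z. \tag{6}$$

**Claim 3:** *Suppose that (a) $\ell>2r$, or (b) $r\le G/2000$ and $mb\ge K/4$. Then a stage that starts in a regular block lasts more than $DG$ rounds.*

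*Proof:* Suppose it does not. Let $J_i$ be the time interval of the $i$-th enrolment call. Let $\hat J_i$ be the arc $J_i+[-r,r]$ modulo $G$. By (R1), every later service of a member of $E_i$ during the stage has its phase in $\hat J_i$. We first show that each phase $x$ lies in at most $m/6$ of these arcs.

In case (a), the widened intervals are disjoint and lie in an interval of length $2DG$. So $x$ lies in at most $2D+1$ arcs.

In case (b), at most $2000D=m/12$ of the intervals $J_i$ are longer than $G/2000$. If a shorter one has $x\in\hat J_i$, every member of $E_i$ is served within $G/1000$ of $x+G\mathbb Z$. Let $x^*$ be the first point of $x+G\mathbb Z$ after the stage. By (R1), each such client is served within $3G/2000$ of $x^*$. By (R2), there are at most $K/100$ such clients. They account for at most $K/(50b)\le m/12$ indices.

Now cut the circle into six half-open pieces, each with at most $m/6$ left endpoints of arcs in its interior. A piece meets only the arcs that cover its initial point or start inside it, and so it meets at most $m/3$ arcs.

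Unroll the pieces along the time axis, giving the number $0$ to the piece in which recall begins. Let $Z_u$ list the arcs met by piece $u$. This is a template. The recorded clients are served at nondecreasing times, so $u_Z(\iota)\le6(D+1)<m/4$. This contradicts (6). □

*5) The Term $1+(K\sigma^2)^{1/5}$.* Let $\nu=C_0+(K\sigma^2)^{1/5}$, with $C_0$ a large constant. If $\nu>K^{1/3}$, step 3 already suffices. Otherwise take
$$D=\lfloor K/\nu^3\rfloor,\qquad b=2\lceil\nu^2\rceil,\qquad \ell=\lfloor2r\rfloor+1 .$$
Then $mb\le K/2$, $\sigma\sqrt D\le\nu$ and $K/(Db)\le\nu$. Case (a) applies, and (5) is at most $CD\nu\log^2K$.

*6) The Term $1+\sigma\sqrt K/G$.* If $G\le C\sigma\log^2K$, this term is at least $cK^{1/3}$, and step 3 suffices. Otherwise take $\ell=0$ and
$$D=\Big\lfloor c\min\Big\{K,\ \frac{G^2}{\sigma^2\log^4K}\Big\}\Big\rfloor\ge1,$$
with $c$ so small that $r\le G/2000$ and $m\le K/8$. Let $b$ be the largest even integer with $mb\le K/2$. Then $b\ge4$ and $mb\ge K/4$. Case (b) applies, and (5) is at most
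$$CD\sqrt{K/D}\le CD(1+\sigma\sqrt K/G)\log^2K .$$
This completes the proof. □

### D. Proofs of Theorem 2 and Proposition 1

*1) Descent.* Consider cycles that start from an exact gradient and take at most $W$ steps $w'=w-\eta g$. Suppose that, given the past, each increment of $g$ estimates $\nabla f(w')-\nabla f(w)$ with variance at most $\nu L^2\|w'-w\|^2$ and bias at most $\delta L\|w'-w\|$. A cycle may be stopped on the basis of the past.

Smoothness gives
$$f(w')\le f(w)-\tfrac\eta2\|\nabla f(w)\|^2+\tfrac\eta2\|g-\nabla f(w)\|^2-\big(\tfrac1{2\eta}-\tfrac L2\big)\|w'-w\|^2 .$$
Split the error $g-\nabla f(w)$ into a martingale and a sum of biases. Summing over the steps of a cycle,
$$\mathbb E\sum\|g-\nabla f(w)\|^2\le2(W\nu+W^2\delta^2)L^2\,\mathbb E\sum\|w'-w\|^2 .$$
Therefore, summing over all executed steps of all cycles,
$$\eta\le\frac1{4L(1+\sqrt{W\nu}+W\delta)}\quad\Longrightarrow\quad\mathbb E\sum\|\nabla f(w)\|^2\le\frac{2\Delta}\eta. \tag{7}$$

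*2) Proposition 1 and Gradient Descent.* Under RS, a round serves exactly $N$ clients with probability at least $1/2$, and they then form a uniform subset. Collecting a full gradient takes $O(G\log K)$ rounds in expectation. Apply (7), using only the full rounds, with $W=\lceil G\rceil$, $\nu=1/N$ and $\delta=0$. Run $\lfloor cT/(G\log K)\rfloor$ cycles and output a uniformly chosen iterate. Markov's inequality, applied to the duration and to the error, gives the upper bound.

For the lower bound, apply Lemma 2 twice. First use $T+1$ free calls. Then use $\lfloor4T/G\rfloor+1$ calls with $a=b=K$, each of which lasts at least $G/2-1\ge G/4$ rounds.

Under either form of ABS, a full gradient also takes $O(G\log K)$ rounds in expectation. For the queue form, the missing clients have priority, so at least as many of them are served as RS would serve. For the threshold form, this follows from $pG\ge4$. Gradient descent thus proves Theorem 2 whenever $V\le C$. This includes the queue form with $N\le p\sqrt K$.

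It remains to treat the threshold form with $v\ge1$.

*3) Renewal Estimates.* Let $u(n)$ be the probability that a client served at time $0$ is served at time $n\ge1$. Note that $u(n)=0$ for $n<G/2$. Put
$$H(n)=\frac1{1+\sigma\sqrt{n/G}}+\frac1G .$$

**Claim 4:** *We have $u(n)\le CH(n)$ for all $n\ge1$. We have $u(n)\ge cH(n)$ if some $j\ge1$ satisfies $\sigma\sqrt j\ge1$ and $|n-jG|\le c\sigma\sqrt j$.*

*Proof:* The sum $Y_j$ of $j$ gaps is a shifted negative binomial variable, so it is log-concave. The largest atom of a log-concave integer variable $Y$ lies between $(1+12\operatorname{Var}Y)^{-1/2}$ and $2(1+4\operatorname{Var}Y)^{-1/2}$ [17]. With $s_j=1+\sigma\sqrt j$, the probabilities must fall by a factor $e$ within distance $Cs_j$ of the mode. Log-concavity then gives
$$\mathbb P(Y_j=n)\le Cs_j^{-1}e^{-c|n-jG|/s_j}.$$
For $n\ge G/2$, the terms with $n/(2G)\le j\le2n/G$ sum to at most $CH(n)$. Since $\sigma\le G$, each other term is at most $Cs_j^2/(jG)^3\le C/(j^2G)$. This proves the upper bound.

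If $\sigma\sqrt j\ge1$, the variance of $Y_j$ is at least $s_j^2/4$, and its fourth central moment is at most $Cs_j^4$. By the Paley–Zygmund and Chebyshev inequalities, each of the two intervals $jG\pm[c's_j,Cs_j]$ has probability at least $c$. Each therefore contains an atom of size at least $c/s_j$. Unimodality gives $\mathbb P(Y_j=n)\ge c/s_j$ whenever $|n-jG|\le c's_j$. Summing this bound over the indices from $j$ to $j+c\sigma\sqrt j/G$ proves the lower bound. □

*4) Most Clients Are Good.* Given any past before a collection phase, a client misses that phase with probability at most $K^{-10}$. Put
$$n_0=CG^3/\sigma^2,\qquad n_1=CG(1+W^2/\sigma^2).$$
Since $v\ge1$, we have $n_0\le CK^2$. Fix a window round $t\ge T/2$. Let $t_0$ be the start of the last collection phase that ends before $t-n_0$.

Consider a mark history with no miss since $t_0$ and no pick during $(t-n_1,t)$. We show that it makes the client good. Let the *anchor* $s$ be the last pick since $t_0$. If there is none, let it be the first service since $t_0$, which occurs in that collection phase.

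In the first case, $t-s\ge n_1$, and $t-s$ is within $W+1$ of $G\mathbb Z$. In the second case, $t-s\ge n_0$. Either way, Claim 4 gives $u(t-s)\ge cH(t-s)$.

The interval $(s,t)$ spans at most $j_*=C(G^2/\sigma^2+\log K)$ periods, each containing at most $W$ window rounds. Given service at $s$, the probability of service at $t$ together with a pick in between is at most
$$\beta\sum_{\text{window rounds }t'\in(s,t)}u(t'-s)\,u(t-t')\le C\beta W H(t-s)\sum_{j\le j_*}\Big(\frac1{\sigma\sqrt j}+\frac1G\Big).$$
Here we used that one of the two gaps is at least $(t-s)/2$. The last sum is at most $Cj_*/G$, so the right side is at most
$$CH(t-s)\,v^2j_*/K\le Cc_0^2\,H(t-s).$$

Choose $c_0$ small, and subtract also the probability of a miss. Then, given service at $s$, the probability of service at $t$ with no mark in between is at least $c_1/G$, for an absolute constant $c_1$.

Multiply this by the probability that the marks up to $s$ agree with the given history and, in the second case, that the first service occurs at $s$. Sum over $s$. By the renewal property,
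$$\mathbb P(k\in S_t,\ \text{history})\ge (c_1/G)\,\mathbb P(\text{history}).$$
So the client is good.

In equilibrium, a client is served in a given round with probability $1/G$. Hence
$$\mathbb P(k\text{ is not good at }t)\le K^{-5}+\frac{\beta W}G\Big(\frac{n_1}G+2\Big)\le\frac Cv\Big(\frac{v^3}K+\frac{v^5}{K\sigma^2}+\frac{v^7}{KN^2\sigma^2}\Big)\le\frac Cv .$$
The last step uses the definition of $v$, which gives $v^3\le K$, $v^5\le K\sigma^2$ and $Kv^2\le N^2\sigma^2$.

The clients are independent, and $K/v\ge K^{2/3}$. By Chernoff's bound, a suitable constant $C_2$ ensures that any given window is fully executed with probability at least $0.99$.

*5) Conclusion.* For a fixed instance, the iterates of Algorithm 1 are functions of the marks alone. Given all marks before round $t$, the clients remain independent, and client $k$ is picked with probability $\beta q_k(t)$. The increment of $g$ is therefore unbiased for the contribution of the good clients. The hypotheses of (7) hold with
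$$\nu=\frac1{c_1\beta N}=\frac W{c_1v^2},\qquad \delta=\frac{C_2}v,$$
so $\eta=cv/(WL)$ is admissible.

There are at least $cWT/(G\log K)$ planned steps. The output step is executed with probability at least $0.99$. By (7) and Markov's inequality, with probability at least $3/4$,
$$\|\nabla f(\hat w)\|^2\le\frac{CL\Delta\,G\log K}{vT}.$$
Since $v\ge cV$, Theorem 2 follows. □
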